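# Optimal rates and saturation of convex variational regularization for shapes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of a shape in the $N$-dimensional torus, $N\geqslant2$, from $n$ random point samples. The sampling density is bounded above and below, and each value is correct with a probability uniformly larger than $1/2$. We prove that a convex variational problem, whose penalty is the oscillation form of the total variation, attains the minimax rate $n^{-\gamma/(\gamma+N-1)}$ in volume for boundaries of Hölder smoothness $1<\gamma\leqslant2$, with no logarithmic loss. With another choice of its parameter it attains the minimax rate in Hausdorff distance. The proof rests on an explicit formula for a Bregman distance between indicator functions. We also show that no method depending monotonically on the observed values can improve on $n^{-2/(N+1)}$, even on the class of balls. Finally, for $N\leqslant7$ we determine the minimax exponent for shapes satisfying the total variation source condition in $L^p$, $p>1$. The method attains it up to an arbitrarily small loss.

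## 1. Introduction

The quantitative theory of convex variational regularization goes back to Burger and Osher [4], who showed that a source condition implies an error estimate in the Bregman distance of the penalty. Their main example is the total variation. They close by proposing a study of Bregman distances between indicator functions, as a way to understand how the geometry of a reconstruction converges. Geometric convergence has since been proved in considerable generality (cf [6, 19]). In Hilbert spaces, however, one also knows when a method is order optimal and where it saturates (cf [12]). This paper answers these two questions for shapes observed at random points.

The benchmark is classical. From $n$ samples, a set with boundary of smoothness $\gamma$ can be recovered up to a volume of order $n^{-\gamma/(\gamma+N-1)}$, and no better (cf [21, 23]). The estimators that achieve this from noisy data search over nonconvex families of boundaries. Wedgelets, curvelets and Gibbs posteriors give nearly optimal rates in related models (cf [5, 11, 28]), and for exact data one can use hulls generated by balls [25]. For total variation methods, the general risk bounds are of order $n^{-1/N}$ up to logarithms (cf [17, 18]), which corresponds to $\gamma=1$. Faster rates are known for rectangles aligned with a pixel grid (cf [9, 29]). To our knowledge, no penalty of total variation type has been shown to reach the benchmark for $\gamma>1$ in general dimension.

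Let $\Omega=\mathbb R^N/\mathbb Z^N$, $N\geqslant2$, and let $\tilde u:\Omega\to[0,1]$ be the unknown measurable image. We observe $n\geqslant3$ independent, identically distributed pairs $(X_i,Y_i)\in\Omega\times[0,1]$ such that

(D1) $X_i$ has a density $\rho$ with $1/A\leqslant\rho\leqslant A$;

(D2) $\mathbb P(Y_i=\tilde u(X_i)\mid X_i)\geqslant(1+\mu)/2$.

These conditions are assumed throughout, with known constants $A\geqslant1$ and $0<\mu\leqslant1$. Nothing is assumed about the incorrect values. In the *binary case* we have $\tilde u=1_\Sigma$ and $Y_i\in\{0,1\}$. After thresholding, this includes binary images with additive Gaussian noise of fixed variance.

For $\varepsilon>0$ we consider the convex problem

$$\frac1n\sum_{i=1}^n|u_i-Y_i|+A\,J(u)\to\min_{u\in[0,1]^n},\tag{1.1}$$

$$J(u)=\int_\Omega\Big(\max_{X_i\in B_\varepsilon(y)}u_i-\min_{X_i\in B_\varepsilon(y)}u_i\Big)\,\mathrm dy,$$

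where balls without samples contribute zero. The *regularized solution* is obtained from the largest minimizer $u$ by

$$\hat u(x)=\sup_{y\in B_\varepsilon(x)}\ \min_{X_i\in B_\varepsilon(y)}u_i,\qquad\min\emptyset:=1.\tag{1.2}$$

In the binary case $\hat u$ is the indicator function of a set $\hat\Sigma$.

The penalty is not new. The functional $J/(2\varepsilon)$ is a sampled form of the oscillation approximation of the total variation (cf [1, 7]), which also appears in perimeter estimation [10] and adversarial training [3]. It is a hypergraph total variation [16] with $\mathcal O(n^N)$ terms, so (1.1) is a linear programme. The problem is an analogue of the model of Chan and Esedoglu [8], which motivated the exact penalization model in [4].

Our main results are as follows.

- For an arbitrary set $\Sigma$, a point at depth $t$ in a ball of radius $R\sim\varepsilon$ contained in $\Sigma$ is misclassified with probability at most $C\exp(-cnR^{(N-1)/2}t^{(N+1)/2})$ (theorem 1). This gives an $L^1$ estimate for arbitrary images (theorem 2) and a parameter choice that uses no information on the shape (theorem 3).
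- For $1<\gamma\leqslant2$ and suitable $\varepsilon$, the method has the minimax rate in volume or in Hausdorff distance (theorem 4).
- Every estimator that is monotone in $Y$ saturates at $n^{-2/(N+1)}$, the rate for $\gamma=2$ (theorem 5). Hence no such method has a wider range of optimality than (1.1) among smooth shapes.
- For $N\leqslant7$, the minimax exponent for shapes satisfying the source condition of [4] for total variation denoising is $4/(3N+1)$ (theorem 6).

The upper bounds concern point sampling and the penalty $J$. We make no such claim for smoothing operators or for the local total variation, which does not see point values.

Section 2 computes the Bregman distance from a ball and proves a uniform law of large numbers. Section 3 contains the general estimates. Section 4 treats smooth shapes, convex shapes and saturation, and section 5 treats the total variation source condition.

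## 2. Basic notions and conditions

Balls are open, and those of radius less than $1/2$ are identified with Euclidean balls. The *depth* of $x$ in $B_r(z)$ is $r-|x-z|$. We write $|S|$ for the volume of $S$ and $S^\varepsilon=\{y\mid\operatorname{dist}(y,S)<\varepsilon\}$. In sections 2 and 3, positive constants $c,C$ depend only on $N,A,\mu$ unless stated otherwise.

### 2.1. Level sets and comparison

Let $\mathcal X=\{X_1,\dots,X_n\}$. For $F\subset\mathcal X$ we always put $G=\mathcal X\setminus F$. Then

$$J(F):=J(1_F)=|F^\varepsilon\cap G^\varepsilon|=|F^\varepsilon|+|G^\varepsilon|-|\mathcal X^\varepsilon|.\tag{2.1}$$

Let $H(F)$ be the union of all $\varepsilon$-balls containing no point of $G$, and define $H(G)$ symmetrically. For $\sigma\in\{-1,1\}^n$ set

$$\Phi_\sigma(F)=A\,J(F)-\frac1n\sum_{X_i\in F}\sigma_i.$$

If $F$ minimizes $\Phi_\sigma$, then $G$ minimizes $\Phi_{-\sigma}$. The following reduction to level sets is standard (cf [7, 8]).

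**Proposition 1.** *Problem (1.1) has a largest minimizer $u$, which is nondecreasing in $Y$. For $0\leqslant s<1$, the set $F_s=\{X_i\mid u_i>s\}$ minimizes $\Phi_{\sigma^s}$, where $\sigma_i^s=1$ if $Y_i>s$ and $\sigma^s_i=-1$ otherwise. Moreover, $\{\hat u>s\}=H(F_s)$.*

**Proof.** By (2.1), $J(F\cap F')+J(F\cup F')\leqslant J(F)+J(F')$. Hence, for $\sigma\leqslant\sigma'$,

$$\Phi_\sigma(F\cap F')+\Phi_{\sigma'}(F\cup F')\leqslant\Phi_\sigma(F)+\Phi_{\sigma'}(F').$$

Thus $\Phi_\sigma$ has a largest minimizer, which increases with $\sigma$. The largest minimizers for $\sigma^s$ are nested and form a right-continuous step function of $s$, so they are the level sets of a vector $u$. Up to a constant, the functional (1.1) at any $u'$ equals $\int_0^1\Phi_{\sigma^s}(\{u'>s\})\,\mathrm ds$. Therefore $u$ is its largest minimizer. The last assertion follows from (1.2). □

### 2.2. Source condition and Bregman distance for a ball

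Let $D=B_r(z)$ with $\varepsilon<r\leqslant1/8$. We use the dilations

$$T_\pm x=z+(1\pm\varepsilon/r)(x-z),$$

with Jacobians $k_\pm=(1\pm\varepsilon/r)^N$. To a partition $(F,G)$ we associate an inner and an outer approximation of $G\cap D$,

$$I=\{x\in D\mid T_+x\notin F^\varepsilon\},\qquad O=\{x\in D\mid T_-x\in G^\varepsilon\}.\tag{2.2}$$

**Proposition 2.** *We have $\mathcal X\cap I\subset G\cap D\subset O$ and*

$$J(F)-J\big(F\cup(\mathcal X\cap D)\big)\geqslant k_-|O|-k_+|I|.\tag{2.3}$$

**Proof.** The inclusions follow from $|T_\pm x-x|<\varepsilon$ on $D$. Now move the points of $G\cap D$ to $F$. The set $F^\varepsilon$ gains at most $B_{r+\varepsilon}(z)\setminus F^\varepsilon=T_+I$. The set $G^\varepsilon$ loses at least $B_{r-\varepsilon}(z)\cap G^\varepsilon=T_-O$. Hence (2.1) gives (2.3). □

To interpret this, replace $\mathcal X$ by $\Omega$ and let $F\subset D$ be measurable. Then (2.3) is an equality, and with $w=k_+-k_-$ it reads

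$$J(F)-J(D)-\int_Dw\,(1_F-1_D)\,\mathrm dx=k_-|O\cap F|+k_+|D\setminus(F\cup I)|.$$

Thus the constant $w$ is a source element for $D$ under the constraint $F\subset D$, and the Bregman distance lies between $k_-|O\setminus I|$ and $k_+|O\setminus I|$. The set $F$ is arbitrary, but $I$ and $O$ are generated by unions of balls. The penalty therefore pays for replacing $F$ by sets with a one-sided curvature bound. This is why a first-order penalty can produce second-order rates.

We return to the samples and consider the binary case, with $\sigma_i=2Y_i-1$. By (D1),

$$m_\pm(S)=\frac1n\sum_{X_i\in S}\Big(\frac A{\rho(X_i)}\pm\frac{\sigma_i}2\Big)$$

are non-negative measures. The inclusions in proposition 2 give

$$\frac1n\sum_{X_i\in G\cap D}\sigma_i=m_+(G\cap D)-m_-(G\cap D)\geqslant m_+(I)-m_-(O).$$

Comparing a minimizer $F$ of $\Phi_\sigma$ with $F\cup(\mathcal X\cap D)$, we obtain

$$\big(m_+(I)-Ak_+|I|\big)+\big(Ak_-|O|-m_-(O)\big)\leqslant0.\tag{2.4}$$

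### 2.3. Unions of balls

Put $\kappa=\mu/(2A)$ and fix $0<\theta\leqslant1/8$ such that

$$A\big((1+4\theta)^N-1\big)\leqslant\kappa/2.\tag{2.5}$$

From now on we parametrize the method by a radius $R$:

$$\varepsilon=\theta R,\qquad0<R\leqslant1/8.$$

For a ball $B=B_R(z_0)$, a unit vector $e$ and $0<t\leqslant2R$, let

$$Q_t=\{y\in B\mid(y-z_0)\cdot e>R-t\},\qquad v(t)=R^{(N-1)/2}t^{(N+1)/2}.$$

The cap $Q_t$ has volume comparable to $v(t)$, and $Q_{2R}=B$. A *test set* is a set $U_1\cap U_2$ or $U_1\setminus U_2$, where $U_1,U_2$ are arbitrary unions of balls of radii at least $\varepsilon/2$. The sets (2.2) are test sets.

**Lemma 1.** *Consider the binary case. For each $\delta>0$ there are $\delta_0,c,C>0$, depending also on $\delta$, with the following property. If $|Q_t\setminus\Sigma|\leqslant\delta_0v(t)$, then with probability at least $1-C\mathrm e^{-cnv(t)}$ all test sets $S\subset Q_t$ satisfy*

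$$m_+(S)\geqslant(A+\kappa)|S|-\delta v(t),\qquad m_-(S)\leqslant(A-\kappa)|S|+\delta v(t).\tag{2.6}$$

**Proof.** Place the origin at the apex of $Q_t$. Stretch by $1/t$ in the direction $e$ and by $1/\sqrt{Rt}$ in the orthogonal directions. This divides volumes by $v(t)$ and maps $Q_t$ into $[-2,2]^N$. A ball of radius $r$ becomes an ellipsoid whose radii of curvature are at least

$$(r/R)\min\{1,(R/t)^{3/2}\}\geqslant r/(3R).$$

Hence the image of each $U_j$ is a union of balls of radius $r_1=\theta/6$, say $Z^{r_1}$. Only centres in $[-3,3]^N$ matter, and we discard the others.

We use Kneser's inequality $|Z^{\lambda r}|\leqslant\lambda^N|Z^r|$ for $\lambda\geqslant1$ (cf [20]). For finite $Z$ it follows by dilating in each convex Voronoi cell, and in general by monotone approximation. Divide $[-2,2]^N$ into $L$ equal cubes of diameter $\zeta<r_1$. A cube that meets both $Z^{r_1}$ and its complement lies in $Z^{r_1+\zeta}\setminus Z^{r_1-\zeta}$, and this set has volume at most $C\zeta$.

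Call the preimages of the cubes, intersected with $Q_t$, *cells*. We have shown that every test set $S\subset Q_t$ lies between two unions of cells whose volumes differ by at most $C\zeta v(t)$.

By (D2), $\mathbb E(\sigma_i\mid X_i)\geqslant\mu$ on $\Sigma$. Hence every cell $q$ satisfies

$$\mathbb E\,m_+(q)\geqslant(A+\kappa)|q|-A|q\setminus\Sigma|,\qquad\mathbb E\,m_-(q)\leqslant(A-\kappa)|q|+A|q\setminus\Sigma|.$$

Each $m_\pm(q)$ is an average of $n$ independent variables bounded by $2A^2$, with variance at most $Cv(t)$. By Bernstein's inequality, all $2L$ averages are within $\delta v(t)/(3L)$ of their means, except with probability $4L\mathrm e^{-cnv(t)}$. Summing over the inner or the outer cells gives (2.6), provided $\zeta$ and $\delta_0$ are small multiples of $\delta$. □

## 3. Convergence rates for arbitrary images

The basic estimate is local and requires no regularity of $\Sigma$.

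**Theorem 1** (local estimate)**.** *Consider the binary case. There are $\delta_0,c,C>0$ such that the following holds. Let $x_0=z_0+(R-t_0)e$ with $0<t_0\leqslant R$, and assume*

$$|Q_t\setminus\Sigma|\leqslant\delta_0v(t)\qquad\text{for }t_0\leqslant t\leqslant2R,\tag{3.1}$$

*which is true in particular if $B_R(z_0)\subset\Sigma$. Then*

$$\mathbb P\big(B_{t_0/2}(x_0)\not\subset\hat\Sigma\big)\leqslant C\mathrm e^{-cnv(t_0)}.\tag{3.2}$$

*The same holds with $\Sigma$ and $\hat\Sigma$ replaced by their complements.*

**Proof.** Say that two balls *overlap by $\tau$* if the sum of their radii exceeds the distance of their centres by at least $\tau$. If both radii are at least $\varepsilon$, their intersection then has volume at least $c\,\varepsilon^{(N-1)/2}\min\{\tau,\varepsilon\}^{(N+1)/2}$. Hence there is $c_1>0$ such that an overlap by $t/64$, $t\leqslant2R$, gives volume at least $c_1v(t)$.

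Take $\delta=\kappa c_1/8$ in lemma 1. Call $t$ *admissible* if $t=2^{1-j}R\geqslant t_0$ for an integer $j\geqslant0$. We may assume $nv(t_0)\geqslant1$. Then (2.6) holds for all admissible $t$, except with the probability allowed in (3.2). We work on this event and choose units so that $R=1$ and $z_0=0$.

Let $F$ be any minimizer of $\Phi_\sigma$, and let $\Gamma$ be the closure of $G\cup H(G)$.

*Step 1. Let $t$ be admissible, and let $D=B_r(z)\subset B$ with $r\geqslant1/4$. If $I$, $O$ and $D\cap H(G)$ lie in $Q_t$, then every point of $\Gamma$ has depth less than $t/32$ in $D$.*

By (2.5) we have $A|k_\pm-1|\leqslant\kappa/2$. Inserting (2.6) into (2.4) gives

$$\frac\kappa2\big(|I|+|O|\big)\leqslant2\delta v(t),\qquad\text{hence}\qquad|O|\leqslant\frac{c_1}2v(t).\tag{3.3}$$

Suppose that $g\in\Gamma$ has depth at least $t/32$ in $D$. We claim that some $g'\in G$ has depth at least $t/64$. This is clear if $g\in G$. Otherwise, by compactness, $g$ lies in the closure of an $\varepsilon$-ball containing no point of $F$. This ball overlaps $B_{r-t/64}(z)$ by $t/64$. Their intersection is a test set in $D\cap H(G)\subset Q_t$ of volume at least $c_1v(t)$. By (2.6) it contains a sample $g'$, which must belong to $G$.

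Now $B_\varepsilon(g')$ and $B_{r-\varepsilon}(z)$ overlap by $t/64$, and their intersection lies in $T_-O$. Thus $|O|\geqslant c_1v(t)$, contradicting (3.3).

*Step 2. A sliding ball.* Step 1 with $D=B$ and $t=2$ shows that $\Gamma$ does not meet $B_{15/16}(0)$. Put

$$W_s=B_{1/2}(se),\qquad s_0=(1-t_0)/2.$$

We claim that $W_{s_0}\cap\Gamma=\emptyset$. If not, let $s<s_0$ be the largest number in $[0,s_0]$ with $W_s\cap\Gamma=\emptyset$. Then $\Gamma$ contains a point $g=se+\nu/2$ with $|\nu|=1$.

From $|g|\geqslant15/16$ we get $s\geqslant1/4$ and $2s\,g\cdot e=|g|^2+s^2-1/4>0$. Define $\tau$ by

$$4\tau=1-g\cdot e=\big(\tfrac12-s\big)+\tfrac14|\nu-e|^2.$$

Then $t_0/8<\tau<1/4$ and $|\nu-e|^2\leqslant16\tau$. Let

$$d=\tfrac14+\tau,\qquad z=se+d\nu,\qquad D=B_{1/4}(z).$$

The point $g$ has depth $\tau$ in $D$. Since $|se+\nu/4|^2=(s+\frac14)^2-\frac s4|\nu-e|^2$ and $s\geqslant\frac14$,

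$$|se+\nu/4|\leqslant s+\tfrac14-\tfrac1{16}|\nu-e|^2\leqslant\tfrac34-\tau.$$

Hence $|z|\leqslant3/4$ and $D\subset B$.

*Step 3. Localization.* Let $x=z+y/4$, $|y|<1$, belong to $I$, $O$ or $D\cap H(G)$. Put $a=\varepsilon$, $-\varepsilon$ or $0$, respectively, and $r_a=\frac14+a\geqslant\frac18$. Then

$$|z+r_ay-se|\geqslant\tfrac12+a=d+r_a-\tau.\tag{3.4}$$

Indeed, in the first case $B_\varepsilon(T_+x)\subset H(G)$ misses $W_s$. In the second case $T_-x$ is within $\varepsilon$ of a point of $G$, which lies outside $W_s$. In the third case $x\notin W_s$.

On the other hand,

$$|z+r_ay-se|^2=|d\nu+r_ay|^2\leqslant(d+r_a)^2-2dr_a(1-y\cdot\nu).$$

Together with (3.4) this yields

$$1-y\cdot\nu\leqslant\tau\Big(\frac1d+\frac1{r_a}\Big)\leqslant12\tau,\qquad|y-\nu|^2\leqslant24\tau.$$

Since $x=g+\tau\nu+(y-\nu)/4$, we obtain

$$1-x\cdot e\leqslant4\tau+\tau+\tfrac14(1-y\cdot\nu)+\tfrac14|y-\nu|\,|e-\nu|<16\tau.$$

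Let $t$ be the smallest power of two with $t\geqslant\min\{16\tau,2\}$. It is admissible, $t\leqslant32\tau$, and the three sets lie in $Q_t$. As $g$ has depth $\tau\geqslant t/32$ in $D$, this contradicts step 1.

Thus $W_{s_0}$ misses $G$ and $H(G)$. It is a union of $\varepsilon$-balls, so

$$B_{t_0/2}(x_0)\subset W_{s_0}\subset H(F)\setminus H(G).$$

Since $\hat\Sigma=H(F)$ for the largest minimizer $F$, this proves (3.2). Exchanging $(F,\sigma)$ with $(G,-\sigma)$ proves the assertion for the complements. □

The exponent in (3.2) has the best possible order. Let $x_0$ have depth $t_0$ in two $R$-balls $B,B'$ centred on opposite sides of it. The sets $B$ and $B\setminus B'$ differ by a volume of order $v(t_0)$. For uniform sampling they produce the same exact data with probability at least $\mathrm e^{-Cnv(t_0)}$, and any estimator then errs at $x_0$ for one of them.

**Definition 1.** *An open set $\Sigma'$ is $R$-regular if for every $\omega\in\partial\Sigma'$ there is a unit vector $\nu(\omega)$ with $B_R(\omega-R\nu)\subset\Sigma'$ and $B_R(\omega+R\nu)\cap\Sigma'=\emptyset$.*

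The boundary of such a set is a $C^{1,1}$ hypersurface of reach at least $R$ (cf [13]). The map $(\omega,t)\mapsto\omega-t\nu(\omega)$ has Jacobian at most $2^{N-1}$ for $|t|\leqslant R$. The area of $\partial\Sigma'$ in a ball of radius $r\leqslant6R$ is at most $Cr^{N-1}$.

**Theorem 2** (global estimate)**.** *Let $\bar u\in BV(\Omega)$ take values in $[0,1]$, and let $\{\bar u>s\}$ be $R$-regular for almost every $s$. Then*

$$\mathbb E\|\hat u-\tilde u\|_{L^1}\leqslant C\big(\|\bar u-\tilde u\|_{L^1}+h\,|\bar u|_{BV}+\mathrm e^{-cnR^N}\big),\qquad h=\big(nR^{(N-1)/2}\big)^{-2/(N+1)}.\tag{3.5}$$

**Proof.** Thresholding $\tilde u$ and $Y$ at the same level preserves (D2). By proposition 1 and the coarea formula, it suffices to treat the binary case with $\bar u=1_{\Sigma'}$. Put $Z=\Sigma\Delta\Sigma'$. By symmetry we only need to estimate $\mathbb E|\Sigma'\setminus\hat\Sigma|$.

First consider the points $x$ with $B_R(x)\subset\Sigma'$. Those with $|Z\cap B_R(x)|>\delta_0R^N$ fill a volume of at most $C|Z|$, by Markov's inequality. To the others we apply theorem 1 with $t_0=R$. They contribute at most $C\mathrm e^{-cnR^N}$.

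Every other point of $\Sigma'$ has the form $\omega-t\nu(\omega)$ with $0<t<R$. Let $Q_t(\omega)$ be the caps of $B_R(\omega-R\nu)$ with apex $\omega$, and set

$$T(\omega)=\sup\{t\leqslant2R\mid|Z\cap Q_t(\omega)|>\delta_0v(t)\},\qquad\sup\emptyset:=0.$$

This function is lower semicontinuous. Condition (3.1) holds for $t_0>T(\omega)$, and $nv(t)=(t/h)^{(N+1)/2}$. Integrating (3.2) shows that these points contribute at most

$$C\int_{\partial\Sigma'}\big(T(\omega)+h\big)\,\mathrm d\mathcal H^{N-1}(\omega).$$

If $T(\omega)>0$, the ball about $\omega$ of radius $r(\omega)=\sqrt{2RT(\omega)}$ contains $Q_{T(\omega)}(\omega)$. It therefore meets $Z$ in a volume of at least $\delta_0v(T(\omega))$. By Vitali's covering lemma we can select disjoint balls $B_{r(\omega_j)}(\omega_j)$ such that each of these points $\omega$ lies in some $B_{3r(\omega_j)}(\omega_j)$ with $r(\omega)\leqslant2r(\omega_j)$. Consequently,

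$$\int_{\partial\Sigma'}T\,\mathrm d\mathcal H^{N-1}\leqslant C\sum_jT(\omega_j)\,r(\omega_j)^{N-1}\leqslant C\sum_jv(T(\omega_j))\leqslant C|Z|,$$

which gives (3.5). □

In particular, every image whose level sets are $R$-regular for a fixed $R$ is recovered at the rate $n^{-2/(N+1)}$. No smoothness of its grey values is needed, and $\varepsilon$ does not have to tend to zero.

### 3.1. Parameter choice

Define $t(R)$ by $nv(t(R))=K\log n$, with a large constant $K$. If $t(R)\leqslant R$, the following holds with probability at least $1-n^{-2}$:

(U) $\hat\Sigma$ agrees with $\Sigma$ at every point of depth at least $t(R)$ in an $R$-ball contained in $\Sigma$ or in $\Omega\setminus\Sigma$.

Indeed, the points of either kind can be covered by at most $Ct(R)^{-N}\leqslant Cn^N$ balls of radius $t(R)/2$ centred at such points. Theorem 1 applies to each centre, and we fix $K$ so large that the failure probabilities sum to at most $n^{-2}$.

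Let $R_j=2^{-j}$ and $t_j=t(R_j)$, for those $j\geqslant3$ with $t_j\leqslant R_j$. There are at most $\log_2n$ such indices. Let $\hat\Sigma_j$ be the corresponding regularized solutions. At each point $x$, select the largest $j$ for which $1_{\hat\Sigma_j}$ is constant on $B_{2t_j}(x)$, and let $1_{\Sigma^*}(x)$ be this constant. If there is no such $j$, let $x\notin\Sigma^*$. This rule uses only $N$, $A$, $\mu$ and the data.

**Theorem 3** (a posteriori choice)**.** *In the binary case, with probability at least $1-1/n$, the set $\Sigma^*$ agrees with $\Sigma$ at every point $x$ of the following kind: $x$ has depth $t$ in a ball of some radius $r\leqslant1/8$ contained in $\Sigma$ or in $\Omega\setminus\Sigma$, and*

$$r^{(N-1)/2}t^{(N+1)/2}\geqslant C\,\frac{\log n}n.$$

**Proof.** Assume (U) for all $j$, and let the ball lie in $\Sigma$. The other case is symmetric. Choose $k$ with $r/2<R_k\leqslant r$. Then $x$ has depth at least $t/2$ in an $R_k$-ball $B\subset\Sigma$. For large $C$ we have $t_k\leqslant t/6\leqslant R_k$, so (U) gives $B_{2t_k}(x)\subset\hat\Sigma_k$. Hence an index $j\geqslant k$ is selected.

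The point $x$ lies in an $R_j$-ball contained in $B$. That ball has a point of depth at least $t_j$ within distance $t_j$ of $x$. By (U) this point belongs to $\hat\Sigma_j$, so the selected constant is one. □

## 4. Application to classical shape models

From now on we consider the binary case. Constants may also depend on the parameters of the class of shapes. An *estimator* is any jointly measurable function of the data and of $x\in\Omega$.

### 4.1. Smooth boundaries

For $1<\gamma\leqslant2$, let $\mathcal C^\gamma(M)$ consist of the sets $\Sigma=\{\varphi>0\}$ with

$$\|\varphi\|_{C^{1,\gamma-1}}\leqslant M,\qquad|\varphi|+|\nabla\varphi|\geqslant1/M.$$

For later use we state the next lemma on any torus $\mathbb R^N/\Lambda\mathbb Z^N$ with $\Lambda\geqslant1$.

**Lemma 2.** *There are $\ell_0,C>0$ and $0<c_0\leqslant1/8$, depending only on $N,\gamma,M$, such that for $0<\ell\leqslant\ell_0$ every $\Sigma\in\mathcal C^\gamma(M)$ contains a $c_0\ell^{2-\gamma}$-regular set $\Sigma'$ with*

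$$\Sigma\setminus\Sigma'\subset(\partial\Sigma)^{C\ell^\gamma},\qquad|\Sigma\setminus\Sigma'|\leqslant C\ell^\gamma\operatorname{Per}(\Sigma),\qquad\operatorname{Per}(\Sigma')\leqslant C\operatorname{Per}(\Sigma).$$

**Proof.** Mollify $\varphi$ with an even kernel supported in $B_\ell(0)$. The result satisfies

$$|\varphi_\ell-\varphi|\leqslant M\ell^\gamma,\qquad|\nabla\varphi_\ell-\nabla\varphi|\leqslant M\ell^{\gamma-1},\qquad|D^2\varphi_\ell|\leqslant C\ell^{\gamma-2}.$$

Let $\Sigma'=\{\varphi_\ell>M\ell^\gamma\}$. Both $\partial\Sigma'$ and $\Sigma\setminus\Sigma'$ lie in $\{0\leqslant\varphi\leqslant2M\ell^\gamma\}$, where $|\nabla\varphi|$ and $|\nabla\varphi_\ell|$ exceed $1/(2M)$ for small $\ell$. Taylor's formula for $\varphi_\ell$ gives the two balls in definition 1, and moving along $-\nabla\varphi$ gives the inclusion.

Finally, $\partial\Sigma$ is covered by at most $C\operatorname{Per}(\Sigma)$ balls of a fixed small radius, in whose doubles both boundaries are uniformly Lipschitz graphs. This gives the two inequalities. □

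**Theorem 4** (optimal rates)**.** *Let $1<\gamma\leqslant2$ and $\beta=\gamma/(\gamma+N-1)$. For all sufficiently large $n$ the following holds.*

(i) *If $R=c_0n^{-(2-\gamma)/(\gamma+N-1)}$, then $\mathbb E|\hat\Sigma\Delta\Sigma|\leqslant Cn^{-\beta}$ for every $\Sigma\in\mathcal C^\gamma(M)$.*

(ii) *If $n$ is replaced by $n/\log n$ in this choice of $R$, then for every $\Sigma\in\mathcal C^\gamma(M)$, with probability at least $1-1/n$,*

$$d_H(\partial\hat\Sigma,\partial\Sigma)\leqslant C\Big(\frac{\log n}n\Big)^\beta.$$

*The same bound holds for $\Sigma^*$.*

(iii) *Let $M\geqslant M_0(N)$, let $\rho=1$ and let the data be exact. Every estimator has expected $L^1$ error at least $cn^{-\beta}$ for some $\Sigma\in\mathcal C^\gamma(M)$. Every estimator of the boundary has, for some such $\Sigma$, Hausdorff error at least $c(\log n/n)^\beta$ with probability at least $1/4$.*

Part (iii) is classical (cf [21, 23]). We include the construction because it is needed in section 5.

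**Proof.** For (i), apply lemma 2 with $\ell=n^{-1/(\gamma+N-1)}$ and theorem 2 with $\bar u=1_{\Sigma'}$. We have $h\leqslant C\ell^\gamma=Cn^{-\beta}$. Since $nR^N=c_0^N\ell^{-(N+1)(\gamma-1)}$, the exponential term is negligible.

For (ii), take $\ell=(\log n/n)^{1/(\gamma+N-1)}$ and $t=K'\ell^\gamma$ with $K'$ large. Then $t\leqslant R$ for large $n$, and $nv(t)$ is a large multiple of $\log n$. By lemma 2, every point of $\Sigma$ at distance more than $(C+K')\ell^\gamma$ from $\partial\Sigma$ has depth at least $t$ in an $R$-ball contained in $\Sigma$. The same applies to $\{\varphi<0\}$. By (U), respectively theorem 3, all these points are classified correctly.

The estimated boundary therefore lies within $C\ell^\gamma$ of $\partial\Sigma$. It also meets each normal segment of length $C'\ell^\gamma$ centred on $\partial\Sigma$, for $C'$ large, since the two ends are classified differently. This proves (ii).

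For (iii), let $1/\ell$ be an integer and fix a nonzero $\chi\in C_c^\infty((0,1)^{N-1})$ with $0\leqslant\chi\leqslant1/4$. Writing $x=(x',x_N)$, set

$$\psi(x')=\ell^\gamma\sum_j\alpha_j\chi(x'/\ell-j),\qquad\Sigma_\alpha=\{\sin2\pi(x_N-\psi(x'))>0\},\tag{4.1}$$

where $j\in\{0,\dots,1/\ell-1\}^{N-1}$ and $\alpha_j\in\{0,1\}$. These sets belong to $\mathcal C^\gamma(M_0)$. Changing $\alpha_j$ changes $\Sigma_\alpha$ on a set $\Delta_j$ of volume $2\ell^{\gamma+N-1}\int\chi$, and the $\Delta_j$ are disjoint. Choose the $\alpha_j$ independently and uniformly. If $\Delta_j$ contains no sample, then $\alpha_j$ remains uniform given the data and the other coefficients.

If $1/\ell=\lceil n^{1/(\gamma+N-1)}\rceil$, each $\Delta_j$ is free of samples with probability at least $1/2$. The mean error is then at least $\frac14\sum_j|\Delta_j|\geqslant c\ell^\gamma$.

If instead $\ell^{\gamma+N-1}$ is a small multiple of $\log n/n$, the expected number of sets $\Delta_j$ free of samples tends to infinity. These events are pairwise negatively correlated, so one of them occurs with probability at least $1/2$. The two boundaries that then cannot be distinguished have Hausdorff distance at least $c\ell^\gamma$. □

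### 4.2. Convex bodies

Theorem 3 also handles edges and corners.

**Corollary 1.** *Let $\Sigma$ be convex with $B_{r_0}(0)\subset\Sigma\subset B_{1/4}(0)$, $0<r_0\leqslant1/8$. Then $\mathbb E|\Sigma^*\Delta\Sigma|\leqslant C(\log n/n)^{2/(N+1)}$.*

**Proof.** Put $\eta=(\log n/n)^{2/(N+1)}$ and work on the event of theorem 3. Exterior points at distance more than $C\eta$ from $\Sigma$ are classified correctly.

For $\omega\in\partial\Sigma$, let $r(\omega)\leqslant r_0$ be the largest radius of an interior ball touching at $\omega$. By the rolling lemma of McMullen and of Schütt and Werner (cf [27]), $\mathcal H^{N-1}(\{r(\omega)<r\})\leqslant Cr$. By convexity, $(1-s)\omega$ has depth $sr_0$ in an interior ball with radius between $r(\omega)$ and $r_0$. It is thus classified correctly if $s\geqslant C\eta\,r(\omega)^{-(N-1)/(N+1)}$. This power of $r(\omega)$ is integrable over $\partial\Sigma$, which proves the claim. □

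Up to the logarithm, this is the minimax rate for convex bodies (cf [2]).

### 4.3. Saturation

**Definition 2.** *An estimator is monotone if, for fixed sample points, $Y\leqslant Y'$ implies $\hat u\leqslant\hat u'$ almost everywhere.*

By proposition 1, our method is monotone for fixed $\varepsilon$. So are the largest minimizers of graph cut models, total variation denoising of a nearest-neighbour interpolant, and local averages with non-negative weights. In each case the weights and parameters must not depend on $Y$. The next result is a statistical counterpart of Godunov's order barrier for monotone schemes [15].

Identify $\Omega$ with the unit cube. Let $\varphi\in C^1([0,1]^N)$ be negative on the boundary and positive somewhere, with $\nabla\varphi\neq0$ on $\{\varphi=0\}$. For $\delta>0$, let $\Pi_\delta$ be the set of polynomials $\pi(x)=a+b\cdot x-k|x|^2$ whose coefficients $a,b_1,\dots,b_N,k$ have modulus at most $\delta$. Put $\Sigma_\pi=\{\varphi+\pi>0\}$.

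**Theorem 5** (saturation)**.** *Let the values be flipped independently with a fixed probability $q\in[0,1/2)$. For each such $\varphi$ and each $\delta>0$ there is $c>0$ such that every monotone estimator satisfies*

$$\sup_{\pi\in\Pi_\delta}\mathbb E\|\hat u-1_{\Sigma_\pi}\|_{L^1}\geqslant c\,n^{-2/(N+1)}.$$

**Proof.** We may assume that $\delta$ is small. By the implicit function theorem, for small $t$ and $r$ and uniformly in $\pi\in\Pi_\delta$ and $x$, the layer $S_\pi=\{-t<\varphi+\pi\leqslant0\}$ satisfies

$$|S_\pi|\geqslant ct,\qquad|S_\pi\cap B_r(x)|\leqslant Ctr^{N-1}.$$

Let $k_0=\delta/(4N)$. For an affine $\pi\in\Pi_{\delta/2}$ and $x\in S_\pi$, define

$$\pi'(y)=\pi(y)+t-k_0|y-x|^2.$$

Then $\pi'\in\Pi_\delta$ for $t\leqslant\delta/4$, and

$$x\in\Sigma_{\pi'}\setminus\Sigma_\pi\subset S_\pi\cap B_{\sqrt{t/k_0}}(x).$$

The last set has volume at most $Ct^{(N+1)/2}$. Take $t$ to be a small multiple of $n^{-2/(N+1)}$. Then this set is free of samples with probability at least $1/2$.

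Generate the data for both shapes from the same $X_i$ and the same independent uniform variables $V_i\in[0,1]$, by setting $Y_i=1$ exactly when $V_i\leqslant q+(1-2q)1_\Sigma(X_i)$. If no sample lies in $\Sigma_{\pi'}\setminus\Sigma_\pi$, the data $Y'$ for $\pi'$ and $Y$ for $\pi$ satisfy $Y'\leqslant Y$. Hence $\hat u'(x)\leqslant\hat u(x)$, so that $|\hat u'(x)-1|+|\hat u(x)|\geqslant1$. The exceptional null set of points $x$ can be chosen independently of $\pi$, since only finitely many vectors $Y$ occur.

With $\mathcal E(\pi,x)=\mathbb E|\hat u(x)-1_{\Sigma_\pi}(x)|$, we obtain

$$\mathcal E(\pi,x)+\mathcal E(\pi',x)\geqslant\tfrac12\qquad\text{for almost every }x\in S_\pi.$$

Integrate over $x\in S_\pi$ and over the coefficients $(a,b)$ of $\pi$. The right-hand side gives at least $ct$. For fixed $x$, the map $\pi\mapsto\pi'$ is a translation of $(a,b)$. By Fubini's theorem, the left-hand side therefore gives at most $C\sup_{\Pi_\delta}\int_\Omega\mathcal E(\pi,x)\,\mathrm dx$. □

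For $\varphi(x)=r^2-|x-z|^2$ and small $\delta$, all $\Sigma_\pi$ are balls. On any of these finite-dimensional families, empirical risk minimization has error $\mathcal O(\log n/n)$ (cf [24]). The barrier is thus caused by monotonicity, and theorem 4 with $\gamma=2$ shows that (1.1) reaches it.

## 5. Application to the total variation source condition

For $1<p\leqslant\infty$, let $\mathcal S_p(M)$ be the class of sets of finite perimeter for which there is $w$ with $\|w\|_{L^p}\leqslant M$ and

$$|u|_{BV}\geqslant\operatorname{Per}(\Sigma)+\int_\Omega w\,(u-1_\Sigma)\,\mathrm dx\qquad\forall\,u\in BV(\Omega)\cap L^\infty(\Omega).\tag{5.1}$$

For $p=2$ this is the source condition for denoising in [4]. Taking $u=0$ gives $\operatorname{Per}(\Sigma)\leqslant M$.

We need the following form of the classical regularity theorem for almost minimal boundaries. Let $N\leqslant7$ and $1<\gamma<2$. Suppose that a set $E$ in a torus of side at least one satisfies $\operatorname{Per}(E)\leqslant\operatorname{Per}(E')+|E\Delta E'|$ for all $E'$. Then, after modification on a null set, $E$ is a rotated subgraph in a ball of radius $r_0$ about each boundary point, with $C^{1,\gamma-1}$ norm at most $C$. Here $r_0$ and $C$ depend only on $N$ and $\gamma$.

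The uniform graph property comes from compactness, the flatness of entire minimizers and the small excess theorem (cf [22, part III]). Every exponent $\gamma<2$ is then reached by elliptic estimates for graphs of bounded mean curvature (cf [14]). Gluing the local defining functions with a partition of unity gives $E\in\mathcal C^\gamma(M_1)$, where $M_1=M_1(N,\gamma)$.

**Theorem 6** (source sets)**.** *Let $1<p\leqslant\infty$ and*

$$\beta_p=\frac{2p}{2p+(N-1)(p+1)},\qquad\beta_\infty=\frac2{N+1}.$$

*If $N\leqslant7$, then for every $\eta>0$ there is an a priori choice of $R$ such that, for large $n$,*

$$\sup_{\Sigma\in\mathcal S_p(M)}\mathbb E|\hat\Sigma\Delta\Sigma|\leqslant C_\eta\,n^{-\beta_p+\eta}.$$

*For every $N\geqslant2$, $M\geqslant M_0(N)$ and large $n$, every estimator has expected $L^1$ error at least $cn^{-\beta_p}$ for some $\Sigma\in\mathcal S_p(M)$, when $\rho=1$ and the data are exact.*

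**Proof.** Since $\mathcal S_\infty(M)\subset\mathcal S_p(M)$ and $\beta_p\to\beta_\infty$, it suffices to prove the upper bound for finite $p$. Let $\Lambda=n^{\beta_p/p}$, and let $E$ minimize $\operatorname{Per}(E)+\Lambda|E\Delta\Sigma|$. Comparison with $\Sigma$ and (5.1) give

$$\Lambda|E\Delta\Sigma|\leqslant\operatorname{Per}(\Sigma)-\operatorname{Per}(E)\leqslant M|E\Delta\Sigma|^{1-1/p}.$$

Hence $|E\Delta\Sigma|\leqslant(M/\Lambda)^p$ and $\operatorname{Per}(E)\leqslant M$. By the triangle inequality, $\operatorname{Per}(E)\leqslant\operatorname{Per}(E')+\Lambda|E\Delta E'|$ for all $E'$. The dilated set $\Lambda E$ therefore belongs to $\mathcal C^\gamma(M_1)$ for each $\gamma<2$.

Apply lemma 2 to $\Lambda E$ with $\ell^\gamma=\Lambda^{1-p}$ and scale back. We obtain an $R$-regular set $\Sigma'$ with

$$R=c_0\Lambda^{-1-\eta'},\qquad|\Sigma'\Delta\Sigma|\leqslant C\Lambda^{-p},\qquad\operatorname{Per}(\Sigma')\leqslant C,$$

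where $\eta'=(p-1)(2-\gamma)/\gamma$ can be made arbitrarily small. Since $n=\Lambda^{p+(N-1)(p+1)/2}$,

$$h\leqslant C\Lambda^{-p+\eta'},\qquad nR^N=c_0^N\Lambda^{(N+1)(p-1)/2-N\eta'}.$$

Theorem 2 now gives the upper bound.

For the lower bound take $\gamma=2p/(p+1)$, with $\gamma=2$ if $p=\infty$, so that $\gamma/(\gamma+N-1)=\beta_p$. By the proof of theorem 4(iii), it suffices to show that the sets (4.1) belong to $\mathcal S_p(M_0)$. We concentrate the curvature in a thin layer, a device related to the examples in [26]. Put

$$y=x_N-\psi(x'),\qquad\nu=\frac{\nabla y}{|\nabla y|},\qquad\xi(y)=\big(1-\ell^{-\gamma}\operatorname{dist}(y,\tfrac12\mathbb Z)\big)_+,$$

$$z=-\cos(2\pi y)\,\big(e_N+\xi(y)(\nu-e_N)\big).$$

The field $z$ is Lipschitz, satisfies $|z|\leqslant1$, and equals the outer normal on $\partial\Sigma_\alpha$. Hence $w=\operatorname{div}z$ satisfies (5.1). Moreover,

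$$0\leqslant\nabla y\cdot(\nu-e_N)\leqslant|\nabla\psi|^2\leqslant C\ell^{2\gamma-2},\qquad|\operatorname{div}\nu|\leqslant C\ell^{\gamma-2}.$$

It follows that $|w|\leqslant C$ outside the support of $\xi(y)$, and $|w|\leqslant C\ell^{\gamma-2}$ on it. This support has volume at most $4\ell^\gamma$. Thus $\|w\|_{L^p}\leqslant C(1+\ell^{\gamma-2+\gamma/p})=2C$, with $C$ depending only on $N$. □

In particular, for $N\leqslant7$ the source condition of Burger and Osher has the minimax exponent $\beta_2=4/(3N+1)$, the same as for boundaries of smoothness $4/3$. We have not removed the loss $\eta$ or the restriction on the dimension from the upper bound.
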